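# How Tight Is the Ellipsoidal Bound on a Hadamard Product?

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Consider an array of $n$ sensors, each followed by an amplifier. If the array response is $a$ and the vector of gains is $g$, the beamformer sees the Hadamard (element-wise) product $g\circ a$. Suppose we know only that $g$ and $a$ lie in ellipsoids $\mathcal E_1$ and $\mathcal E_2$. The robust minimum variance beamformer of Lorenz and Boyd [14] then requires a single ellipsoid covering

$$\mathcal H=\{g\circ a \mid g\in\mathcal E_1,\ a\in\mathcal E_2\}.$$

For real ellipsoids centered at the origin, with configuration matrices $P$ and $Q$, they show that the ellipsoid with configuration matrix $P\circ Q$ covers $\mathcal H$. We call it the *Schur ellipsoid*. For other centers they add two terms and tune two scalars to minimize trace or volume. This finds the best member of a family, but does not say how good the family is.

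We ask how much larger than the minimum-volume ellipsoid (MVE) covering $\mathcal H$ the Schur ellipsoid can be. We measure size by the geometric mean of the semiaxes and work with real data throughout. If $\mathcal E_1$ has dimension $p$, the excess is at most a factor $\sqrt p$. We show that, given enough sensors, this is attained up to a constant. It is attained even when both ellipsoids are arbitrarily small and centered at unit gain, and then no tuning of the scalars helps.

### 1.1 Previous work

Outer approximation of *sums* of ellipsoids is well studied; see Kurzhanski and Vályi [11] and Halder [6]. There are also many lower bounds on the matrix $P\circ Q$, from Oppenheim's inequality [16] to recent work [10], [8]. These do not compare $P\circ Q$ with the set $\mathcal H$. A single robust linear constraint over $\mathcal H$ has an exact semidefinite description, by Hildebrand's theorem on Lorentz-positive maps [7], but that description does not produce a covering ellipsoid. We know of no earlier comparison of the Schur ellipsoid with the MVE.

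The Schur bound amounts to replacing a spectral norm by a Frobenius norm. For a general bilinear map, this can cost $\sqrt p$ in every direction, as Hurwitz–Radon matrices show; see Li et al. [13]. A Hadamard product, however, forms $n$ outputs with only $n$ multiplications. Limits of such maps are known as tensors of minimal border rank, and they obey commutation relations [12] that a large Hurwitz–Radon family violates. Our question is whether those relations reduce the loss. The closest result we know is that of Eisenmann and Uschmajew [5], who find the extreme ratio of the two norms for a single real tensor of rank two.

Our examples perturb commuting nilpotent matrices into diagonalizable ones. Lotto and Steger [15] used this device in connection with von Neumann's inequality. Other borrowed ingredients are credited where they appear.

### 1.2 Ellipsoid descriptions

We write $\mathcal E(c,P)=\{c+Au\mid \|u\|\le1\}$, where $AA^T=P$. Throughout,

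$$\mathcal E_1=\mathcal E(b,P),\qquad \mathcal E_2=\mathcal E(d,Q),\qquad P=AA^T,\qquad Q=CC^T,$$

with $A\in\mathbf R^{n\times p}$. The set $\mathcal H$ is covered by $\mathcal E(b\circ d,S)$ whenever

$$S=\alpha_1\,P\circ Q+\alpha_2\,P\circ dd^T+\alpha_3\,bb^T\circ Q,\qquad \alpha_i>0,\quad \sum_i \alpha_i^{-1}\le 1. \tag{1}$$

The bound in [14, (1.71)] is a two-parameter family of such weights, which includes $\alpha_1=\alpha_2=\alpha_3=4$. Every matrix (1) satisfies $S\succeq P\circ Q$.

Suppose $\mathcal H$ lies in no hyperplane, and let $M_{\rm mv}$ be the configuration matrix of its MVE. The *radius ratio* of a covering ellipsoid $\mathcal E(c,S)$ is

$$\rho=\left(\frac{\det S}{\det M_{\rm mv}}\right)^{1/2n}\ge 1 .$$

The ratio of volumes is $\rho^n$. We write $\rho(P,Q)$ for the radius ratio of the Schur ellipsoid when $b=d=0$ and $P\circ Q\succ0$. In that case $\mathcal H=-\mathcal H$, so the MVE is centered at the origin.

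### 1.3 Main results

The upper bounds are elementary.

**Theorem 1** *Suppose $\operatorname{rank}P\le p$.*

*(a) Let $b=d=0$ and $S=P\circ Q\succ0$. The Schur ellipsoid is the unique covering ellipsoid of minimum trace, and*

$$\rho(P,Q)\le\min\Big\{\sqrt p,\ \Big(\prod\nolimits_i S_{ii}\big/\det S\Big)^{1/2n}\Big\}.$$

*(b) For arbitrary centers, let $S$ be given by (1) with all $\alpha_i=4$. If $S\succ0$, then $\rho\le2\sqrt{p+2}$.*

Our main result is that $\sqrt p$ is the true order in both cases.

**Theorem 2** *Let $p\ge2$ be a power of two and let $n=2^{p-1}$.*

*(a) There are $P,Q\in\mathbf R^{n\times n}$ with $\operatorname{rank}P\le p$ and $\rho(P,Q)>\sqrt p/4$.*

*(b) Let $p\ge16$, $\delta>0$, and $b=d=\mathbf 1$. There are $P,Q$ with $\operatorname{rank}P\le p$ and $\|P\|,\|Q\|\le\delta$ such that every covering ellipsoid $\mathcal E(\mathbf 1,S)$ with $S\succeq P\circ Q$ has $\rho>\sqrt p/6$. This includes (1) for all choices of weights.*

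Thus for every $p$, the supremum of $\rho(P,Q)$ over all $n$ and all pairs with $\operatorname{rank}P\le p$ lies between $\sqrt{p/32}$ and $\sqrt p$. Polynomially many sensors suffice to come close to this order.

**Theorem 3** *Fix $0<\epsilon\le1/4$. For all sufficiently large $p$, there is an $n\le p^{8/\epsilon}$ for which both statements of Theorem 2 hold with lower bound $p^{1/2-\epsilon}$.*

Finally, the worst-case loss grows as a power of the number of sensors.

**Theorem 4** *For every $n$, there are $P,Q\in\mathbf R^{n\times n}$ with $\rho(P,Q)\ge0.66\,n^{0.093}$.*

We do not determine the best exponent of $n$. By Theorem 1 it is at most $1/2$.

### 1.4 Outline of the paper

In §2 we give an example with two sensors. Theorem 1 is proved in §3. In §4 we reduce the search for bad ellipsoids to a problem about commuting matrices. We use this reduction to prove Theorem 2 in §5, and Theorems 3 and 4 in §6. A summary is given in §7.

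## 2 A SIMPLE EXAMPLE

A poor fit to $\mathcal H$ need not be the fault of the Schur ellipsoid. For $P=Q=I$ and $b=d=0$, the set $\mathcal H$ is the $\ell_1$ ball. The Schur ellipsoid is the Euclidean ball, which is $\sqrt n$ times too wide in some directions, but it is also the MVE.

To see a real loss, we use the following inequality. It is a form of the circumradius formula for three-qubit W states [17].

**Lemma 1** *Let $\theta_1,\theta_2,\theta_3$ be the angles of a triangle. For $u=(u_0,\bar u)$ and $v=(v_0,\bar v)$ in $\mathbf R\times\mathbf R^q$,*

$$(\sin\theta_1\,u_0v_0)^2+\|\sin\theta_2\,v_0\bar u+\sin\theta_3\,u_0\bar v\|^2\le\|u\|^2\|v\|^2 .$$

*Proof:* By the triangle inequality we may take $q=1$, with $\bar u=u_1$ and $\bar v=v_1$. Since $\cos\theta_1+\cos\theta_2\cos\theta_3=\sin\theta_2\sin\theta_3$, the right side minus the left side equals

$$(\cos\theta_1\,u_0v_0-u_1v_1)^2+(\cos\theta_2\,u_1v_0-\cos\theta_3\,u_0v_1)^2.\qquad\square$$

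Now take $b=d=0$ and

$$A=C=\begin{bmatrix}1&\epsilon\\1&-\epsilon\end{bmatrix}.$$

In the basis formed by the columns of $A$, the point $Au\circ Cv$ has coordinates

$$z=(u_0v_0+\epsilon^2u_1v_1,\ u_0v_1+u_1v_0),$$

and the Schur ellipsoid has configuration matrix $\mathbf{diag}(1+\epsilon^4,2)$. In the limit $\epsilon\to0$, Lemma 1 with $\sin^2\theta_2=\sin^2\theta_3=2/3$ gives $\frac89z_0^2+\frac23z_1^2\le1$. The area of the Schur ellipse exceeds that of this one by the factor $\sqrt{32/27}\approx1.089$.

The loss here is modest. Note that it comes from thin ellipsoids that are not aligned with the coordinate axes.

## 3 UPPER BOUNDS

### 3.1 The support function

**Lemma 2** *For $b=d=0$,*

$$p^{-1/2}\,\mathcal E(0,P\circ Q)\subseteq\mathbf{conv}\,\mathcal H\subseteq\mathcal E(0,P\circ Q).$$

*Proof:* For $x\in\mathbf R^n$, let $W=A^T\mathbf{diag}(x)\,C$. Then $x^T(Au\circ Cv)=u^TWv$, so the support function of $\mathcal H$ at $x$ is $\|W\|$. That of the Schur ellipsoid is $(x^T(P\circ Q)x)^{1/2}=\|W\|_F$. Since $W$ has $p$ rows, $\|W\|\le\|W\|_F\le\sqrt p\,\|W\|$. □

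### 3.2 Proof of Theorem 1

For part (a), Lemma 2 gives $\rho(P,Q)\le\sqrt p$. Next, observe that $\mathcal H$ contains the points $\pm z_i$, where

$$z_i=\frac{Pe_i}{\sqrt{P_{ii}}}\circ\frac{Qe_i}{\sqrt{Q_{ii}}}=\frac{Se_i}{\sqrt{S_{ii}}}.$$

The vectors $M_{\rm mv}^{-1/2}z_i$ have norm at most one. Hadamard's determinant inequality then gives $(\det S)^2/\prod_iS_{ii}\le\det M_{\rm mv}$, which is the second bound.

Suppose $\mathcal E(c,M)$ covers $\mathcal H$. Comparing $i$th coordinates shows $\sqrt{M_{ii}}\ge\sqrt{S_{ii}}+|c_i|$, so $\mathbf{Tr}\,M\ge\mathbf{Tr}\,S$. Equality forces $c=0$ and $M_{ii}=S_{ii}$ for all $i$. In that case $z_i$ maximizes the $i$th coordinate over $\mathcal E(0,M)$. The unique maximizer is $Me_i/\sqrt{M_{ii}}$, so $M=S$.

For part (b), the support function of $\mathcal H-b\circ d$ at $x$ is

$$\phi(x)=\max_{\|u\|,\|v\|\le1}\ \ell_1^Tu+\ell_2^Tv+u^TWv,$$

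where $\ell_1=A^T(x\circ d)$ and $\ell_2=C^T(x\circ b)$. Taking $v=0$, taking $u=0$, and averaging over $\pm(u,v)$ show that $\phi(x)$ is at least each of $\|\ell_1\|$, $\|\ell_2\|$, and $\|W\|$. Hence

$$x^TSx=4\left(\|W\|_F^2+\|\ell_1\|^2+\|\ell_2\|^2\right)\le4(p+2)\,\phi(x)^2 .$$

So $\mathcal E(b\circ d,S)$, shrunk about its center by $2\sqrt{p+2}$, lies in $\mathbf{conv}\,\mathcal H$. □

*Remark:* If $P$ or $Q$ is diagonal, so is $P\circ Q$, and part (a) shows that the Schur ellipsoid is exactly the MVE.

## 4 FROM COMMUTING MATRICES TO ELLIPSOIDS

### 4.1 Preliminaries

For a tuple $X_1,\dots,X_p\in\mathbf R^{n\times n}$, write

$$X(u)=\sum_ku_kX_k,\qquad\Lambda=\sum_kX_kX_k^T .$$

We call the tuple *admissible* if it is a limit of tuples $\tilde X_k=C^{-1}D_kC$, with $C$ real and invertible and each $D_k$ real and diagonal. After a further perturbation, we may always assume $D_1$ is invertible.

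Two operations preserve admissibility, because they are continuous and preserve simultaneous diagonalizability:

- replacing a tuple by any list of real polynomials in its members;
- combining tuples $(X_k)$ and $(Y_l)$ into the tuple consisting of all $X_k\otimes I$ and all $I\otimes Y_l$.

Given $\tilde X_k=C^{-1}D_kC$ and $t>0$, let the $k$th column of $A$ be the diagonal of $tD_k$. With $P=AA^T$ and $Q=CC^T$, we have

$$Au\circ Cv=t\,C\tilde X(u)v,\qquad P\circ Q=t^2\sum_kD_kQD_k=t^2C\tilde\Lambda C^T\succ0, \tag{2}$$

where $\tilde\Lambda=\sum_k\tilde X_k\tilde X_k^T$.

In the next two lemmas, $L\in\mathbf R^{n\times n}$ is a matrix satisfying

$$\|LX(u)\|\le\|u\|\quad\text{for all }u\in\mathbf R^p. \tag{3}$$

We set $\tau=\max\{1,\max_{\|u\|\le1}\|L\tilde X(u)\|\}$. By (3), $\tau\to1$ as $\tilde X\to X$.

### 4.2 Centered ellipsoids

**Lemma 3** *Let $X_1,\dots,X_p$ be admissible, let (3) hold, and let $0<r<\det(L\Lambda L^T)^{1/2n}$. Then there are $P,Q$ with $\operatorname{rank}P\le p$ and $\rho(P,Q)>r$.*

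*Proof:* The hypothesis implies that $L$ is invertible. Use (2) with $t=1$. The ellipsoid $\{z\mid\|LC^{-1}z\|\le\tau\}$ covers $\mathcal H$, so

$$\rho(P,Q)\ge\tau^{-1}\det(L\tilde\Lambda L^T)^{1/2n}.$$

The right side exceeds $r$ when $\tilde X$ is close enough to $X$. □

### 4.3 Small uncertainties

If the matrices are nilpotent, the ellipsoids can be made small and moved away from the origin.

**Lemma 4** *Let $X_1,\dots,X_p$ be admissible and nilpotent, let (3) hold, and let*

$$r<\frac1{\sqrt2}\left(\frac{\det(I+L\Lambda L^T)}{(1+p)^p}\right)^{1/2n}.$$

*For each $\delta>0$ there are $P,Q$ with $\operatorname{rank}P\le p$, $\|P\|,\|Q\|\le\delta$, and $P\circ Q\succ0$, having the following property. Both for $b=d=0$ and for $b=d=\mathbf 1$, every covering ellipsoid $\mathcal E(b\circ d,S)$ with $S\succeq P\circ Q$ has $\rho>r$.*

*Proof:* Use (2), and put $c=b\circ d$. For $z\in\mathcal H$, the difference $z-c$ is $tC\tilde X(u)v$ in the first case and $Au+Cv+tC\tilde X(u)v$ in the second.

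Let $\Pi$ be the orthogonal projection whose kernel is the range of $LC^{-1}A$. This kernel has dimension at most $p$. Define

$$K=\frac{\Pi LC^{-1}}{\|L\|+t\tau}.$$

Since $KA=0$, we have $\|K(z-c)\|\le1$ on $\mathcal H$ in both cases. We also have $(z-c)^TS^{-1}(z-c)\le1$ on $\mathcal H$. Averaging these two constraints shows that $\mathcal E(c,M)$ covers $\mathcal H$, where $M^{-1}=\frac12(S^{-1}+K^TK)$. Therefore

$$\rho^{2n}\ge\det(SM^{-1})=2^{-n}\det(I+KSK^T)\ge2^{-n}\det(I+\Pi V\Pi),$$

where

$$V=\frac{t^2\,L\tilde\Lambda L^T}{(\|L\|+t\tau)^2}.$$

Because $\|L\tilde X_k\|\le\tau$, we have $0\preceq V\preceq pI$. Cauchy interlacing gives

$$\det(I+\Pi V\Pi)\ge(1+p)^{-p}\det(I+V).$$

As $t\to\infty$ and $\tilde X\to X$, the matrix $V$ tends to $L\Lambda L^T$. We can therefore fix $t$ so that $\rho>r$ for every $\tilde X$ sufficiently close to $X$.

Each $X_k$ is nilpotent, so the eigenvalues of $\tilde X_k$ tend to zero as $\tilde X\to X$. These are the diagonal entries of $D_k$, so we can also arrange $\|P\|\le\delta$. Finally, scaling $C$ leaves $\tilde X$ unchanged, so we can arrange $\|Q\|\le\delta$. □

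## 5 THE WORST CASE

We want an admissible tuple with $\|X(u)\|\le\|u\|$ and with $\Lambda$ of order $p$ in the geometric mean. We first obtain the largest possible $\Lambda$ on half of the space. We then combine several such tuples to reach the other half.

### 5.1 A Hurwitz–Radon family on half of the space

**Lemma 5** *For each $r\ge1$, there is an admissible tuple $N_1,\dots,N_r$ of nilpotent matrices of size $2^r$ such that*

$$N(u)N(u)^T=\|u\|^2\,\Pi\quad\text{for all }u\in\mathbf R^r,$$

*where $\Pi$ is a diagonal projection of rank $2^{r-1}$.*

*Proof:* Index the coordinates by $\xi\in\{\pm1\}^r$. Let $Z_k$ be the diagonal matrix with entries $\xi_k$, and let $F_k$ be the permutation matrix that changes the sign of $\xi_k$. Define

$$\Gamma_k=Z_1\cdots Z_{k-1}F_k,\qquad\Pi=\tfrac12(I+Z_1\cdots Z_r).$$

The $\Gamma_k$ are symmetric, square to $I$, and anticommute in pairs. Each $\Gamma_k$ anticommutes with $Z_k$ and commutes with $Z_j$ for $j\ne k$. In particular, $\Pi\Gamma_k=\Gamma_k(I-\Pi)$.

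Let $G=\Pi(\Gamma_1+\cdots+\Gamma_r)$. Then $G=\Pi G(I-\Pi)$, so $GDG=0$ for every diagonal $D$. Define

$$N_k=\tfrac12(Z_kG-GZ_k)=\Pi Z_k\Gamma_k .$$

Since $N_k=\Pi N_k(I-\Pi)$, we have $N_k^2=0$. The matrix $C=I+G/(2\epsilon)$ has inverse $I-G/(2\epsilon)$, and

$$C^{-1}(\epsilon Z_k)\,C=N_k+\epsilon Z_k .$$

Letting $\epsilon\to0$ shows that the tuple is admissible.

Finally, the matrices $J_k=Z_k\Gamma_k$ are orthogonal, and for $j\ne k$,

$$J_jJ_k^T+J_kJ_j^T=-Z_jZ_k(\Gamma_j\Gamma_k+\Gamma_k\Gamma_j)=0.$$

Hence $J(u)J(u)^T=\|u\|^2I$. The claim follows from $N(u)=\Pi J(u)$. □

*Remark:* The sum $\Gamma_1+\cdots+\Gamma_r$ is the signed adjacency matrix of the cube used by Huang [9]. The formula for $N_k$ is a discrete version of a familiar fact: the commutator of a Dirac operator with a coordinate function is Clifford multiplication [3].

### 5.2 Proof of Theorem 2

Write $p=2^m$, and let $r_j=p\,2^{-j}$ for $j=1,\dots,m$. These numbers sum to $p-1$, so $\mathbf R^n$ is the tensor product of spaces of dimensions $2^{r_1},\dots,2^{r_m}$.

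Apply Lemma 5 with $r=r_j$ on the $j$th factor. Let $N^{(j)}_k$ and $\Pi_j$ denote the resulting matrices, acting as the identity on the other factors. Consider the $p$ matrices

$$X_0=2^{-m/2}I,\qquad X_{jk}=2^{-j/2}N_k^{(j)}\quad(1\le j\le m,\ 1\le k\le r_j).$$

They form an admissible tuple. Partition $u$ accordingly as $(u_0,u^{(1)},\dots,u^{(m)})$. Since $2^{-m}+\sum_{j}2^{-j}=1$, the Cauchy–Schwarz inequality gives

$$\|X(u)\|\le2^{-m/2}|u_0|+\sum_{j=1}^m2^{-j/2}\|u^{(j)}\|\le\|u\|.$$

Thus (3) holds with $L=I$. On the other hand,

$$\Lambda=2^{-m}I+\sum_{j=1}^m2^{-j}r_j\Pi_j=p\Big(4^{-m}I+\sum_{j=1}^m4^{-j}\Pi_j\Big).$$

This matrix is diagonal. At a uniformly random coordinate, the diagonal entries of $\Pi_1,\dots,\Pi_m$ are independent fair bits. Let $\nu$ be the index of the first bit equal to one, with $\nu=m$ if there is none. The corresponding entry of $\Lambda$ is at least $p\,4^{-\nu}$, and $\mathbf E\,\nu=\sum_{j=0}^{m-1}2^{-j}<2$. Therefore

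$$(\det\Lambda)^{1/n}\ge p\,4^{-\mathbf E\,\nu}>p/16. \tag{4}$$

Lemma 3 now gives part (a).

For part (b), omit $X_0$. The remaining $p-1$ matrices are nilpotent and satisfy (3). Their matrix $\Lambda'$ satisfies $I+\Lambda'\succeq\Lambda$. By (4), Lemma 4 applies with

$$r=\frac{\sqrt p}{4\sqrt2}\;p^{-(p-1)/2^p}.$$

For $p\ge16$ the last factor exceeds $0.99$, so $r>\sqrt p/6$. □

*Remark:* The loss affects many weight vectors. In part (a), the generalized eigenvalues of $P\circ Q$ and $M_{\rm mv}$ are at most $p$, by Lemma 2. Their geometric mean exceeds $p/16$, so more than half of them exceed $p/256$. Hence, on a subspace of weight vectors $x$ of dimension more than $n/2$, the robustness margin $(x^T(P\circ Q)x)^{1/2}$ is at least $\sqrt p/16$ times the margin that the MVE requires.

## 6 EXAMPLES WITH FEWER SENSORS

### 6.1 Kronecker products

Both remaining constructions use Kronecker powers of a small example. The bound (3) need not survive Kronecker products in general, but it does for nonnegative matrices. This is due to Zhu, Chen, and Hayashi [19]; we include the short proof.

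**Lemma 6** *Suppose $\|X(u)\|\le\|u\|$ and $\|Y(v)\|\le\|v\|$ for all $u,v$, and suppose every $X_k$ has nonnegative entries. Then for all $w$,*

$$\Big\|\sum_{k,l}w_{kl}\,X_k\otimes Y_l\Big\|\le\|w\|_F .$$

*Proof:* Let $u_k$ be the norm of the $k$th row of $w$. The $(i,j)$ block of the sum has norm at most $\sum_k(X_k)_{ij}u_k=X(u)_{ij}$. The norm of a block matrix is at most the norm of any matrix that dominates its block norms entrywise. So the left side is at most $\|X(u)\|\le\|u\|=\|w\|_F$. □

### 6.2 Proof of Theorem 3

We take a Kronecker power of a $2\times2$ example, which has many parameters, and keep $p$ random combinations of them. Set

$$h=2+\lceil3/\epsilon\rceil,\qquad s=\lceil\log_2p\rceil,\qquad m=2hs,\qquad n=2^m,$$

and

$$\Delta=\big(e(h+2)\big)^s,\qquad\eta=\frac1{e\sqrt s}\Big(\frac{h-2}{h+2}\Big)^s .$$

Here $h$ is fixed and $p\to\infty$. Then $p^{2h}\le n\le p^{8/\epsilon}$ for large $p$. Also $\eta=p^{-\mu+o(1)}$, where

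$$\mu=\log_2\frac{h+2}{h-2}<2\epsilon\le\frac12 .$$

**The matrices.** Let $N=e_1e_0^T\in\mathbf R^{2\times2}$, which is a limit of matrices with distinct real eigenvalues. For $\sigma\subseteq\{1,\dots,m\}$, let $N_\sigma$ be the Kronecker product with $N$ in the positions of $\sigma$ and $I$ elsewhere. These matrices form an admissible tuple. Index the coordinates of $\mathbf R^n$ by subsets $\omega$. Then $N_\sigma$ maps $e_\omega$ to $e_{\omega\cup\sigma}$ if $\omega$ and $\sigma$ are disjoint, and to zero otherwise.

Let $\beta=1/(2h)$. Lemma 1, with $\theta_1=\theta_3$ and $\cos^2\theta_1=\beta$, gives

$$\sqrt{1-\beta}\;\big\|u_0I+2\sqrt\beta\,u_1N\big\|\le\|u\|.$$

Apply Lemma 6 repeatedly, and keep only the sets of size $s$. We obtain

$$\Big\|\sum_{|\sigma|=s}f_\sigma N_\sigma\Big\|^2\le(1-\beta)^{-m}(4\beta)^{-s}\|f\|^2\le\frac\Delta p\,\|f\|^2. \tag{5}$$

The last step uses $h(1-\beta)^{-2h}\le e(h+1)$ and $p\le2^s$. From now on, $\sigma$ ranges over the sets of size $s$.

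Let $\Pi$ project onto the coordinates $\omega$ with $\big||\omega|-hs\big|\le s$. By Chebyshev's inequality, $\Pi$ has rank at least $(1-h/(2s))n$.

Put $B_\sigma=\Pi N_\sigma$. The matrices $\sum B_\sigma B_\sigma^T$ and $\sum B_\sigma^TB_\sigma$ are diagonal. Their nonzero entries are $\binom ts$ and $\binom{m-t+s}{s}$, respectively, with $|t-hs|\le s$. Using $(s/e)^s\le s!\le e\sqrt s\,(s/e)^s$, we get

$$\eta\Delta\,\Pi\preceq\sum_\sigma B_\sigma B_\sigma^T\preceq\Delta I,\qquad\sum_\sigma B_\sigma^TB_\sigma\preceq\Delta I. \tag{6}$$

Let $g_{k\sigma}$ be independent standard Gaussian variables, and define

$$X_k=\sum_\sigma g_{k\sigma}N_\sigma,\qquad k=1,\dots,p.$$

This tuple is admissible and nilpotent. For each unit vector $u$, the matrix $\Pi X(u)$ is distributed as $B=\sum g_\sigma B_\sigma$, where the $g_\sigma$ are again independent standard Gaussians.

**The norm bound.** For $n\times n$ matrices satisfying the two upper bounds in (6), the matrix Gaussian series inequality [18, Theorem 4.1.1] states that $\mathbf E\,\|B\|\le\sqrt{2\Delta\ln2n}$. By (5), $\|B\|$ is a Lipschitz function of $g$ with constant $\sqrt{\Delta/p}$. Gaussian concentration [2, Theorem 5.6] then gives

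$$\mathbf{Prob}\Big(\|B\|>\sqrt{2\Delta\ln2n}+2\sqrt\Delta\Big)\le e^{-2p}.$$

The unit sphere in $\mathbf R^p$ has a $\frac12$-net with at most $5^p$ points. Hence, except with probability $5^pe^{-2p}<\frac12$,

$$\|\Pi X(u)\|\le\kappa\|u\|\ \text{ for all }u,\qquad\kappa=2\sqrt\Delta\,\big(\sqrt{2\ln2n}+2\big). \tag{7}$$

**The eigenvalue bound.** The formula for Gaussian fourth moments gives

$$\mathbf E\,\|BB^T\|_F^2=\Big\|\sum B_\sigma B_\sigma^T\Big\|_F^2+\Big\|\sum B_\sigma^TB_\sigma\Big\|_F^2+\sum_{\sigma,\sigma'}\mathbf{Tr}\big[(B_\sigma B_{\sigma'}^T)^2\big].$$

Since $\mathbf{Tr}\,Z^2\le\|Z\|_F^2$, the third term is at most the second. By (6), the total is at most $3n\Delta^2$.

The matrix $V=\Pi\Lambda\Pi/p$ is an average of $p$ independent copies of $BB^T$. By Markov's inequality, with probability at least $\frac12$,

$$\|V-\mathbf E\,V\|_F^2\le6n\Delta^2/p. \tag{8}$$

Fix an outcome for which both (7) and (8) hold. By (8), at most $24n/(p\eta^2)$ eigenvalues of $V-\mathbf E\,V$ lie below $-\eta\Delta/2$. This count is $o(n)$, because $\mu<\frac12$. By (6), $\mathbf E\,V\succeq\eta\Delta\,\Pi$. Weyl's inequalities now show that $V$ has $(1-o(1))n$ eigenvalues of size at least $\eta\Delta/2$.

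**Conclusion.** Take $L=\Pi/\kappa$, so that (3) holds. The matrix $L\Lambda L^T=pV/\kappa^2$ has $(1-o(1))n$ eigenvalues of size at least

$$\frac{p\,\eta\Delta}{2\kappa^2}=p^{1-\mu-o(1)}.$$

Moreover, $(1+p)^{p/2n}\to1$. Lemma 4 therefore applies with $r=p^{(1-\mu)/2-o(1)}$, which exceeds $p^{1/2-\epsilon}$ for large $p$. Its two cases give the two statements. □

### 6.3 Proof of Theorem 4

We begin in $\mathbf R^8$, with coordinates $0,\dots,7$. Let $X_0=I$ and $X_k=e_ke_0^T$ for $k=1,\dots,7$. With $C=I+\epsilon^{-1}(X_1+\cdots+X_7)$, we have

$$C^{-1}(\epsilon\,e_ke_k^T)\,C=X_k+\epsilon\,e_ke_k^T,\qquad k=1,\dots,7,$$

so the tuple is admissible. Here $X(u)v=(u_0v_0,\ v_0\bar u+u_0\bar v)$ and $\Lambda=\mathbf{diag}(1,2,\dots,2)$.

Lemma 1, with $\sin^2\theta_2=\sin^2\theta_3=8/9$, shows that (3) holds for

$$L=\mathbf{diag}\big(\tfrac{32}{81},\tfrac89,\dots,\tfrac89\big)^{1/2}.$$

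A direct calculation gives

$$\det(L\Lambda L^T)^{1/16}=\big(2^{33}/3^{18}\big)^{1/16}>8^{0.093}.$$

The matrices $LX_k$ are nonnegative. By Lemma 6, the $m$-fold Kronecker products of the $X_k$ satisfy (3) with $L^{\otimes m}$. Lemma 3 then yields $\rho(P,Q)\ge n^{0.093}$ for $n=8^m$. The case $n=1$ is trivial.

For general $n$, use its base-8 digits to write $n=\sum n_i$, where each $n_i$ is a power of 8 and each power occurs at most seven times. Take $P$ and $Q$ block diagonal, with the example of size $n_i$ in the $i$th block.

Let $M_i$ describe the MVE for block $i$. The corresponding block $z_i$ of $Au\circ Cv$ satisfies $z_i^TM_i^{-1}z_i\le\|u_i\|^2\|v_i\|^2$, and these bounds sum to at most one. So the block diagonal matrix formed from the $M_i$ describes a covering ellipsoid, and

$$\log_8\rho(P,Q)\ge0.093\sum_i\frac{n_i}n\log_8n_i .$$

Let $8^m\le n<8^{m+1}$. Blocks of size $8^{m-j}$ have $\log_8(n/n_i)<j+1$, and they hold a fraction at most $7\cdot8^{-j}$ of the coordinates. Hence

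$$\sum_i\frac{n_i}n\log_8\frac n{n_i}\le1+\sum_{j\ge1}7j\,8^{-j}=\frac{15}7 .$$

Since $8^{-0.093\cdot15/7}>0.66$, the theorem follows. □

*Remark:* We do not expect the exponent $0.093$ to be best possible. Low-rank algorithms for thin matrix multiplication [4], [1] are a natural place to look for better examples.

## 7 SUMMARY

For real ellipsoids, one of which has dimension at most $p$, our findings are these:

- In the centered case, the Schur ellipsoid has the smallest trace of all covering ellipsoids. It also has the smallest volume if either factor is aligned with the axes.
- Its radius ratio is at most $\sqrt p$. When $p$ is a power of two, the ratio can exceed $\sqrt p/4$ with $2^{p-1}$ sensors. For fixed $\epsilon$ and large $p$, it can exceed $p^{1/2-\epsilon}$ with polynomially many sensors.
- Losses of the same orders occur for arbitrarily small uncertainties about unit gain, for every choice of weights in (1).
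- In terms of $n$ alone, the worst radius ratio lies between $0.66\,n^{0.093}$ and $\sqrt n$.

These are worst-case statements. The examples use poorly conditioned ellipsoids and are not drawn from a physical array.

## Appendix: Notation

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $e_i$ | The vector of ones and the $i$th unit vector. |
| $\lVert X\rVert$, $\lVert X\rVert_F$ | The spectral and Frobenius norms. |
| $X\circ Y$, $X\otimes Y$ | The Hadamard and Kronecker products. |
| $X\succeq Y$ | $X-Y$ is positive semidefinite. |
| $\mathbf{Tr}$, $\mathbf E$, $\mathbf{conv}$ | Trace, expected value, and convex hull. |
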